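# How wide must an interval of priors be? Coverage of policy values in adaptively controlled Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discounted value of a fixed stationary policy on $d$ states is estimated by the range of its Bayes estimates over all priors between $L$ and $\kappa L$, where $L$ is Lebesgue measure. The data come from an arbitrary adaptive control. Assume positive transition probabilities, at least two actions and nonconstant rewards. For slowly growing $\kappa$, we give an exact series test for eventual coverage under every control. At a prescribed small standard error, the critical value of $\log\kappa$ is asymptotic to $0.589\ldots d$ as $d\to\infty$. We also prove a finite-sample coverage bound for the range of posterior medians, widened by an explicit margin. That bound holds for every transition law.

## 1 Introduction

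A Bayesian treatment of a Markov decision process (MDP) with unknown transitions needs a prior. The paper [1] uses instead an interval of measures $[L,\kappa L]$, in the sense of DeRobertis and Hartigan [2]. It proves that the resulting interval of values shrinks to the true value under any control that tries every state–action pair infinitely often. This does not mean that the interval contains the true value. In the numerical example of [1], the interval is $[20.003,\,21.732]$ and the true value is $22.469$.

We ask how large $\kappa$ must be for the interval to contain the true value, whatever control produced the data. We apply the interval Bayes method directly to the value, whereas [1] applies it to each transition probability. Let $d$ be the number of states, and let $N$ be the smallest sample size among the $d$ rows used by the evaluated policy.

* For every transition law, $\log\kappa=O(d+\log(1/\alpha)+\log\log n)$ gives coverage $1-\alpha$ simultaneously at all times up to $n$. This holds for the range of posterior medians, widened by a margin of order $1/N$ (Theorem 7.1).

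The remaining results assume positive transition probabilities, at least two actions and nonconstant rewards.

* For nondecreasing $2\le\kappa(n)\le n^{1/4}$ (for large $n$), the range of posterior means with ratio $\kappa(N)$ eventually covers under every control with $N\to\infty$ if and only if
$$\sum_n \frac{(\log\kappa(n))^{(d+3)/2}}{n\,\kappa(n)}<\infty$$
(Theorem 7.2). Although only one number is estimated, this is the upper-class test for $d$-dimensional Brownian motion (cf. [3]).
* At a prescribed small standard error, and as $d\to\infty$, the worst-case coverage jumps from $0$ to $1$ at $\log\kappa\sim c_*d$, where $c_*=0.589\ldots$ (Theorem 7.3). The same constant bounds from below the length of every valid interval based on the transition counts (Theorem 7.4).

The closest earlier guarantees control all rows at once. The thresholds of Kaufmann and Koolen [4] for adaptively sampled means contain one iterated logarithm for each row. For MDPs, errors of individual rows are bounded and then propagated to the value (cf. [5, 6]). Theorem 7.2 shows that one iterated logarithm is enough. The half-width $(1+o(1))\sqrt{2V\log\log N}$, where $V$ is the delta-method variance, is eventually valid under every control.

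It is known that adaptive sampling biases sample means [7], and that it can force dimension-dependent errors in regression [8]. I know of no earlier exact test or sharp constant for the present problem. The proofs borrow mixture martingales from [9, 4], the use of reverse martingales for time-uniform bounds from [10], and the solution of an optimal stopping problem from Shepp [11].

## 2 Notation and basic lemmas

Let $S=\{1,\dots,d\}$, $d\ge2$, be the state space and $A$ the finite action space. Let $Q=(q_{ij}(a))$ be the true transition law, $r(i,a)\in[0,1]$ the known reward, and $\beta\in(0,1)$ the discount factor. Fix a policy $f:S\to A$ and a state $x_0$. Put $P=(p_{ij})=(q_{ij}(f(i)))$ and $r(f)=(r(i,f(i)))_i$. For a stochastic matrix $P'$ define
$$v(P')=(1-\beta)(I-\beta P')^{-1}r(f),\qquad \phi(P')=v_{x_0}(P').$$
The quantity to be estimated is $\phi(P)$.

The data are generated by a *control*, meaning any history-dependent randomized policy. Let $N_{ij}(T)$ count the transitions from $i$ to $j$ under action $f(i)$ before time $T$. Put $N_i=\sum_jN_{ij}$ and $N=N_T=\min_iN_i$.

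We realize the process by giving each state–action pair its own i.i.d. sequence of successors and reading one term at each use. *Row $i$* means the pair $(i,f(i))$, and its sequence is $Y_{i,1},Y_{i,2},\dots$

**Condition (A).** $|A|\ge2$, every $q_{ij}(a)$ is positive, and $r(f)$ is not constant.

With $v=v(P)$, define
$$g_i(j)=\beta\,[(I-\beta P)^{-1}]_{x_0i}\Big(v_j-\sum_lp_{il}v_l\Big),\qquad
\sigma_i^2=\sum_jp_{ij}g_i(j)^2,\qquad V_T=\sum_i\frac{\sigma_i^2}{N_i}.$$

Under (A), every $\sigma_i$ is positive, so $V_T\asymp1/N$. A control can also sample the rows in any adaptively chosen order. To sample row $i$ next, it avoids the actions of $f$ until it reaches $i$, and then plays $f(i)$.

**Lemma 2.1.** (i) $\phi(P')=\phi(P)+\sum_{i,j}g_i(j)p'_{ij}+O(\|P'-P\|^2)$.

(ii) There are $m_{ij}\ge0$, vanishing where $p_{ij}=0$ and satisfying $\sum m_{ij}\le1$, such that for every positive stochastic $P'$,
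$$\phi(P')\ge\phi(P)+\frac{\beta}{1-\beta}\sum_{i,j}m_{ij}\log\frac{p'_{ij}}{p_{ij}}.$$

*Proof.* (i) Differentiate the inverse matrix and use $\sum_jp_{ij}g_i(j)=0$.

(ii) Write $\phi(P')$ as a sum over paths $(x_0,\dots,x_t)$. Each term is $(1-\beta)\beta^tr(x_t,f(x_t))$ times the $P'$-probability of the path. Discard paths of $P$-probability zero, and apply $y\ge1+\log y$ to the likelihood ratio of each remaining path. The coefficients of the logarithms sum to at most $\sum_t(1-\beta)\beta^tt=\beta/(1-\beta)$. ∎

**Lemma 2.2.** Let $X$ be a concave function of a random vector with log-concave density. Suppose $\Pr(X\ge0)<e^{-\ell}$, where $\ell>0$. Then there is $h>0$ such that
$$\mathbb EX\le\frac{1-\ell}{h},\qquad \mathbb Ee^{\lambda X}\le\frac{e^{-\ell\lambda/h}}{1-\lambda/h}\quad(0<\lambda<h).$$

*Proof.* Marginals of log-concave functions are log-concave [12]. Hence $t\mapsto\log\Pr(X\ge t)$ is concave. It is also upper semicontinuous, so it has an affine majorant $-\ell-ht$. Since it tends to $0$ at $-\infty$, we have $h>0$. Thus $X$ is stochastically dominated by $(\xi-\ell)/h$, with $\xi$ standard exponential. Both bounds follow. ∎

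We also use Ville's inequality: a nonnegative supermartingale satisfies $\Pr(\sup_n M_n\ge x)\le \mathbb E\min(1,M_0/x)$.

## 3 Interval Bayesian estimates of the value

Let $L$ be Lebesgue measure on the transition laws. Under its posterior $\Pi_T$, the rows of $P'$ are independent, and row $i$ is $\mathrm{Dirichlet}(N_{i1}+1,\dots,N_{id}+1)$. The priors in $[L,\kappa L]$ give exactly the posteriors proportional to $w\,\Pi_T$ with $1\le w\le\kappa$ (cf. [2]).

The largest posterior median and the largest posterior mean of a variable $F$ are
$$u_1(F)=\sup\Big\{t:\Pi_T(F\ge t)\ge\frac1{\kappa+1}\Big\},\qquad
u_2(F)=\sup_{1\le w\le\kappa}\frac{\int wF\,d\Pi_T}{\int w\,d\Pi_T}.$$
Both depend only on the law of $F$. Our interval estimates are
$$I^k_T(\kappa)=[-u_k(-\phi),\,u_k(\phi)]\qquad(k=1,2).$$
In particular, $I^1_T$ is the equal-tailed credible interval with tail probabilities $1/(\kappa+1)$.

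Let $z_k(\kappa)=u_k(Z)$, where $Z$ is standard normal with distribution function $\Phi$. Then $1-\Phi(z_1)=1/(\kappa+1)$ and $(\kappa-1)\mathbb E(Z-z_2)^+=z_2$. Normal tail asymptotics give, as $\kappa\to\infty$,
$$z_k^2\sim2\log\kappa,\qquad e^{-z_k^2/2}\asymp\frac{(\log\kappa)^{k-1/2}}{\kappa}.\tag{3.1}$$

Assume (A) for the rest of this section. Consider the mean-zero random walks
$$W_{i,n}=\sigma_i^{-2}\sum_{t\le n}g_i(Y_{i,t}),$$
and let $K$ bound their increments. Skorokhod's embedding by exit times [13] gives independent Brownian motions $B_i$ and times $\tau_{i,n}$ with the following properties:

* $W_{i,n}=B_i(\tau_{i,n})$.
* The increments of $\tau_{i,n}$ are i.i.d., with mean $\sigma_i^{-2}$ and finite variance.
* $|B_i(t)-W_{i,n-1}|\le K$ on $[\tau_{i,n-1},\tau_{i,n}]$.

We draw $Y_{i,n}$ from its conditional law given the corresponding increment. Put
$$t_i=\tau_{i,N_i(T)},\qquad D_T=\sum_i\frac{B_i(t_i)}{t_i},\qquad s_T=\sum_i\frac1{t_i}.$$

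**Lemma 3.1.** For every control and every finite measure $\nu$ on $\mathbb R$,
$$\prod_{i=1}^d\int e^{\theta B_i(t_i)-\theta^2t_i/2}\,\nu(d\theta)$$
is a supermartingale in $T$ with initial value $\nu(\mathbb R)^d$.

*Proof.* Each step extends at most one $B_i$, by a stopped Brownian path independent of the past. By optional stopping, that path satisfies $\mathbb E\exp(\theta\Delta B-\theta^2\Delta\tau/2)\le1$. ∎

**Lemma 3.2.** Almost surely, as $N\to\infty$, we have $s_T/V_T\to1$. Uniformly in $1\le\kappa\le N^{1/4}$, the endpoints of $I^k_T(\kappa)$ are
$$\phi(P)+D_T+\big(\pm z_k(\kappa)+O(N^{-1/12})\big)\sqrt{s_T}.\tag{3.2}$$
The same holds with $D^\circ_T=\sum_i\sigma_i^2W_{i,N_i}/N_i$ and $V_T$ in place of $D_T$ and $s_T$. The random constants depend only on the row sequences and their embeddings, and not on the control.

*Proof.* By the law of the iterated logarithm, the counts, $W_{i,n}$ and $\tau_{i,n}$ differ from their means by $O(\sqrt{n\log n})$ after $n$ uses of row $i$. Hence
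$$D_T-D_T^\circ=O(\log N/N),\qquad s_T/V_T=1+O(\sqrt{\log N/N}).$$
Also $\int\|P'-P\|^2d\Pi_T=O(\log N/N)$. It therefore suffices to treat $(D_T^\circ,V_T)$.

Condition on the data. With independent standard exponentials $\xi_t,\xi_j'$ whose total is $\Gamma$, we can represent
$$\sum_jg_i(j)p'_{ij}=\frac1\Gamma\Big(\sum_{t\le N_i}g_i(Y_{i,t})\xi_t+\sum_jg_i(j)\xi'_j\Big).$$
The left side is $O(\sqrt{\log N_i/N_i})$ in $L^2$, and $\Gamma/N_i-1$ is $O(N_i^{-1/2})$ in $L^2$. Replacing $\Gamma$ by $N_i$ and dropping the second sum therefore costs $O(\log N_i/N_i)$ in $L^1$.

The $L^1$ Berry–Esseen theorem [14] couples a sum of independent centered variables $\eta_t$, of total variance $b^2$, with $bZ$. The mean error is at most $C\sum\mathbb E|\eta_t|^3/b^2$. For $\eta_t=g_i(Y_{i,t})(\xi_t-1)$ this error is $O(1)$, and $b=\sigma_i\sqrt{N_i}+O(\sqrt{\log N_i})$.

Summing over rows and using Lemma 2.1(i), we obtain a coupling in which
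$$F=\frac{\phi(P')-\phi(P)-D^\circ_T}{\sqrt{V_T}}\quad\text{satisfies}\quad \mathbb E|F-Z|\le\omega=O(N^{-1/2}\log N).$$

The definition of $u_2$ gives $|u_2(F)-z_2|\le\kappa\omega$. For $u_1$, put $\delta=(2\omega/\Phi'(z_1+1))^{1/2}$. By (3.1), $\delta=O(N^{-1/12})$. Markov's inequality gives $\Pr(|F-Z|\ge\delta)\le\frac12\delta\,\Phi'(z_1+1)$, and hence $|u_1(F)-z_1|\le2\delta$. The lower endpoints are treated in the same way. ∎

## 4 The Dirichlet distribution

The following bound holds for all sample sizes at once. It does not need (A).

**Lemma 4.1.** Let $m_{ij}$ be as in Lemma 2.1, and let $\lambda>0$. There are independent variables $E_1(\lambda),\dots,E_d(\lambda)$ with $\Pr(E_i(\lambda)>x)\le e^{-x}$ such that, for all $T$,
$$\log\int\prod_{i,j}\Big(\frac{p'_{ij}}{p_{ij}}\Big)^{\lambda m_{ij}}d\Pi_T\ \ge\ -\sum_iE_i(\lambda)-\frac{\lambda(d-1)}{N_T+1}.$$

*Proof.* Fix $i$, and write $a_j=\lambda m_{ij}$ and $a=\sum_ja_j$. Let $n_j$ be the number of occurrences of $j$ among $Y_{i,1},\dots,Y_{i,n}$. Put
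$$R_n=\frac{\Gamma(n+a+1)}{n!}\prod_j\frac{p_{ij}^{a_j}\,n_j!}{\Gamma(n_j+a_j+1)}.$$

Given the counts at all times from $n$ on, $Y_{i,n}=j$ has probability $n_j/n$. The conditional mean of $R_{n-1}/R_n$ is therefore
$$\sum_{j:n_j>0}\frac{n_j}{n}\cdot\frac{n}{n+a}\cdot\frac{n_j+a_j}{n_j}\le1.$$
Thus $R_n$ is a supermartingale in reverse time. By Stirling's formula and the law of large numbers, $R_n\to1$ almost surely.

Apply Ville's inequality backwards from $n_0$, and let $n_0\to\infty$. This shows that $E_i(\lambda)=\sup_n\log R_n$ has the stated tail.

By the Dirichlet integral, the factor belonging to row $i$ in the posterior integral equals
$$R_{N_i}^{-1}\prod_{l=1}^{d-1}\Big(1+\frac a{N_i+l}\Big)^{-1}\ \ge\ \exp\Big(-E_i(\lambda)-\frac{a(d-1)}{N+1}\Big).$$
Multiply over $i$ and use $\sum m_{ij}\le1$. ∎

## 5 Analysis of adaptive sampling

Assume (A). By Lemma 3.2, coverage is decided by how large a control can make $|D_T|/\sqrt{s_T}$.

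**Lemma 5.1.** For every control, $a>0$ and $z\ge1$,
$$\Pr\big(\exists T:\ a/2\le s_T\le a,\ |D_T|\ge z\sqrt{s_T}\big)\le2(66z)^de^{-z^2/2}.$$

*Proof.* We first show that, for $w>0$ and $y\in\mathbb R$,
$$e^{wy-w^2/2}\le11\Big(1+\int_0^{w+2}\sqrt{w/x}\;e^{xy-x^2/2}\,dx\Big).\tag{5.1}$$

* If $w\ge\frac12$, Jensen's inequality on $[w-\frac12,w+\frac12]$ bounds the integral below by $2^{-1/2}e^{wy-w^2/2-1/24}$.
* If $wy\le1$, the left side is at most $e$.
* If $w<\frac12$ and $wy>1$, the integral over $[1,2]$ is at least $(2y)^{-1/2}e^{y-2}\ge e^{y/2}/11\ge e^{wy}/11$.

By Brownian scaling and symmetry, it suffices to take $a=1$ and consider $D_T\ge z\sqrt{s_T}$. At such a time put $\lambda=z/\sqrt{s_T}\le2z$, $w_i=\lambda/\sqrt{t_i}$ and $y_i=B_i(t_i)/\sqrt{t_i}$. Then
$$\sum_i(w_iy_i-w_i^2/2)=\lambda D_T-\lambda^2s_T/2\ge z^2/2.$$

Substitute $x=\theta\sqrt{t_i}$ in (5.1). The measure $\sqrt{w_i/x}\,dx$ becomes $\sqrt{\lambda/\theta}\,d\theta$. Its range satisfies
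$$\theta\le\lambda/t_i+2/\sqrt{t_i}\le(z+2)\sqrt{s_T}\le3z.$$

Take $\nu=\delta_0+\sqrt{2z/\theta}\,1_{(0,3z]}\,d\theta$, which is nonrandom and has mass at most $6z$. At the time considered, the supermartingale of Lemma 3.1 is at least $11^{-d}e^{z^2/2}$. Ville's inequality completes the proof. ∎

The power $z^d$ is attained by the *equalizing control*. It always samples next a row whose running maximum $\max_{n\le N_i}W_{i,n}$ is smallest.

Let $T(\lambda)$ be the first time at which all running maxima are at least $\lambda>0$. This time is almost surely finite. At $T(\lambda)$, each row has been sampled exactly up to its first passage of $\lambda$. If $\zeta_i(\lambda)$ is the hitting time of $\lambda$ by $B_i$, then at time $T(\lambda)$,
$$\lambda\le B_i(t_i)\le\lambda+K,\qquad\zeta_i(\lambda)\le t_i\le\zeta_i(\lambda+K).\tag{5.2}$$
Thus $D_T^2/s_T$ is approximated by
$$\chi(\lambda)=\sum_i\lambda^2/\zeta_i(\lambda).$$
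Since $\lambda^2/\zeta_i(\lambda)$ has the law of $Z^2$, the variable $\chi(\lambda)$ has exactly the $\chi^2_d$ distribution.

**Lemma 5.2.** Let $1\le x_j=O(j)$ and $\sum_jx_j^{d/2}e^{-x_j/2}=\infty$. Almost surely, for infinitely many $j$ there is $\lambda\in[4^j,2\cdot4^j]$ with $\chi(\lambda)\ge x_j-1$.

*Proof.* Let $G(x)=\Pr(\chi_d^2\ge x)$, so that $G(x)\asymp x^{d/2-1}e^{-x/2}$ for $x\ge1$. Put
$$\lambda_{jl}=4^j\big(1+l/\lceil x_j\rceil\big),\qquad A_{jl}=\{\chi(\lambda_{jl})\ge x_j\}\qquad(0\le l<\lceil x_j\rceil).$$
Then $\sum\Pr(A_{jl})=\infty$. Below, $C$ depends only on $d$.

Let $\lambda'=(1+\delta)\lambda$. The variable $\tilde\chi=\sum_i(\delta\lambda)^2/(\zeta_i(\lambda')-\zeta_i(\lambda))$ is $\chi_d^2$ and independent of $\chi(\lambda)$. The Cauchy–Schwarz inequality gives
$$\chi(\lambda')\le u^2\chi(\lambda)+w^2\tilde\chi\qquad\text{whenever }u+\delta w=1+\delta.\tag{5.3}$$

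*Pairs within one block.* For $l<l'$ we have $\delta\le1$ and $\delta x_j\ge(l'-l)/4$. Take $u=1-\delta$ and $w=2$. If $\chi(\lambda')\ge x_j$, then either $\chi(\lambda)\ge(1+\delta)x_j$ or $\tilde\chi\ge\delta x_j/4$. Therefore
$$\Pr(A_{jl}\cap A_{jl'})\le G((1+\delta)x_j)+G(x_j)G(\delta x_j/4)\le C\,G(x_j)e^{-(l'-l)/48}.$$

*Pairs in blocks $j<j'$.* Here $\delta\ge4^{j'-j-1}$. Take $u=0$ and $w=1+1/\delta$.

If $4^{j'-j-1}\ge x_{j'}$, then $\Pr(A_{j'l'}\mid A_{jl})\le G(x_{j'}-2)\le C\Pr(A_{j'l'})$. Otherwise,
$$\sum_{l'}\Pr(A_{j'l'}\mid A_{jl})\le\lceil x_{j'}\rceil\, G(x_{j'}/4)\le C/x_{j'}\le C\,4^{-(j'-j-1)}.$$

Consequently the number $U$ of events occurring in any initial set of blocks satisfies $\mathbb EU^2\le C\,\mathbb EU+C(\mathbb EU)^2$. The Kochen–Stone lemma [15] says that, when $\mathbb EU\to\infty$, infinitely many events occur with probability at least $\limsup(\mathbb EU)^2/\mathbb EU^2$. So the event
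$$\mathcal E=\Big\{\limsup_j\big(\max_l\chi(\lambda_{jl})-x_j\big)\ge0\Big\}$$
has positive probability.

For fixed $b$, define $\chi^b$ by replacing $\zeta_i(\lambda)$ with $\zeta_i(\lambda)-\zeta_i(b)$. Then
$$\chi^b\ge\chi\ge\frac{\chi^b}{1+\eta\chi^b},\qquad\eta=\max_i\zeta_i(b)/\lambda^2.$$
Since $\eta x_j^2\to0$ along the blocks, this replacement leaves $\mathcal E$ unchanged. Thus $\mathcal E$ is a tail event of the independent increments of $(\zeta_i)$, and it has probability one. ∎

For large $d$, the relevant constant is
$$c_*=2\max_y\frac{y\,\Phi'(y)}{\Phi(y)}=0.589\ldots$$
The maximum is attained at Shepp's constant $\rho=0.8399\ldots$ [11].

**Lemma 5.3.** (i) For $c>c_*$ there are $\delta_d\to0$, depending only on $c$ and $d$, such that for every control and every $a>0$,
$$\Pr\big(\exists T:\ a\le s_T\le8a,\ D_T^2\ge2cd\,s_T\big)\le\delta_d.$$

(ii) For $0<c<c_*$ there is a finite set of positive inspection times with the following property. Let $\gamma_i$ be the first of these times at which $B_i(t)\ge\frac12+\rho\sqrt t$, or the last one if there is none. Put $\mu=\mathbb E\gamma_1^{-1}$. Then, with probability tending to one as $d\to\infty$,
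$$\frac23<\frac1{d\mu}\sum_i\frac1{\gamma_i}<\frac43,\qquad
\sum_i\frac{B_i(\gamma_i)}{\gamma_i}>\Big(2cd\sum_i\frac1{\gamma_i}\Big)^{1/2}.\tag{5.4}$$

*Proof.* For $\lambda>0$ put
$$U_i(t)=\frac{\lambda B_i(t)-\lambda^2/2}{t},\qquad
M_i(t)=\frac{c_*\lambda}2\int_0^\infty e^{\theta(B_i(t)-\lambda/2)-\theta^2t/2}\,d\theta.$$
Then $M_i$ is a martingale with $M_i(0)=c_*$. With $y=(B_i(t)-\lambda/2)/\sqrt t$,
$$U_i=\frac{\lambda y}{\sqrt t},\qquad M_i=\frac{c_*\lambda}{2\sqrt t}\,\frac{\Phi(y)}{\Phi'(y)}.$$
Hence $U_i\le M_i$, with equality at $y=\rho$.

(i) By time inversion, $U_i^*=\sup_tU_i(t)$ has the law of $\sup_s(\lambda B_i(s)-\lambda^2s/2)$, which is standard exponential. Put $\eta=d^{-1/2}$. From $\log(1+x)\ge x-x^2/2$ for $x\ge0$ we get
$$\lambda D_T-\frac{\lambda^2s_T}2=\sum_iU_i(t_i)\le\frac1\eta\log\prod_i\big(1+\eta M_i(t_i)\big)+\frac\eta2\sum_i(U_i^*)^2.$$

By Lemma 3.1, the product is a supermartingale starting at $(1+\eta c_*)^d$. The last term has mean $\sqrt d$. Ville's and Markov's inequalities give
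$$\Pr\Big(\sup_T\big(\lambda D_T-\lambda^2s_T/2\big)>c_*d+2x\sqrt d\Big)\le e^{-x}+1/x.\tag{5.5}$$

If $D_T\ge\sqrt{2cd\,s_T}$ and $\lambda_*=\sqrt{2cd/s_T}$, then
$$\lambda D_T-\lambda^2s_T/2\ge cd\big(1-(1-\lambda/\lambda_*)^2\big).$$
For $s_T\in[a,8a]$, this is at least $(c+c_*)d/2$ for some $\lambda$ in a nonrandom geometric grid whose size depends only on $c$. Apply (5.5) with $x=(c-c_*)\sqrt d/5$ at each grid point. Treat $-D_T$ in the same way.

(ii) Take $\lambda=1$ and $\gamma=\inf\{t:B_1(t)\ge\frac12+\rho\sqrt t\}$. This time is finite by the law of the iterated logarithm. On $\{\gamma>t\}$ we have $M_1(t)\le\rho/\sqrt t$, because $\Phi/\Phi'$ is increasing. Optional stopping at $\gamma\wedge t$, followed by $t\to\infty$, gives $\mathbb EU_1(\gamma)=c_*$.

Now inspect at the times $l2^{-m}$, $1\le l\le4^m$. The resulting stopping times $\gamma^{(m)}$ converge to $\gamma$, since Brownian motion crosses the boundary immediately after $\gamma$. Moreover $U_1(\gamma^{(m)})\ge-|U_1(2^m)|$ and $\mathbb E|U_1(2^m)|\to0$. Fatou's lemma gives $\mathbb EU_1(\gamma^{(m)})>c$ for some $m$.

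For this $m$, (5.4) follows from the law of large numbers and the inequality $cd+s/2\ge\sqrt{2cds}$. ∎

## 6 A numerical example

Assume (A), use the equalizing control, and stop at $T(\lambda)$. By (5.2), $D_T^2/s_T$ converges in law to $\chi^2_d$ as $\lambda\to\infty$. By Lemma 3.2, the coverage probability for fixed $\kappa$ tends to $\Pr(\chi^2_d\le z_k^2)$. When the sample sizes are fixed in advance, it tends to $\Pr(\chi^2_1\le z_k^2)$.

**Table 6.1: Limiting coverage probabilities**

| Interval | Fixed sample sizes | Equalizing, $d=3$ | Equalizing, $d=10$ |
|---|---|---|---|
| $I^1(39)$, the 95% credible interval | 0.95 | 0.72 | 0.046 |
| $I^2(2)$, with the ratio used in [1] | 0.22 | 0.005 | below $10^{-8}$ |

## 7 Coverage in interval Bayesian MDPs

**Theorem 7.1.** Let $Q$ and the control be arbitrary, and let $\ell=\log\kappa\ge2$. Widen $I_T^1(\kappa)$ on each side by
$$b_T=\frac{\beta d}{(1-\beta)(N_T+1)}.$$
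The probability that the widened interval misses $\phi(P)$ at some time $T\le n$ is at most
$$6\ell\,\log(2n+2d)\;\Pr\big(\chi^2_{2d}\ge2(\ell-\log\ell-2)\big).$$
In particular, for $n\ge3$ it is at most $\alpha$ when $\ell=C(d+\log(1/\alpha)+\log\log n)$, where $C$ is an absolute constant.

*Proof.* Suppose $\phi(P)>u_1(\phi)+b_T$ at some $T\le n$. Put
$$X=\sum m_{ij}\log(p'_{ij}/p_{ij})+\frac d{N+1}.$$
By Lemma 2.1(ii), $\Pi_T(X\ge0)<e^{-\ell}$. The posterior density is log-concave, so Lemma 2.2 supplies $h>0$. Combining that lemma with Lemma 4.1 gives
$$\sum_iE_i(\lambda)\ge\frac{\lambda}{n+1}+\frac{\ell\lambda}h+\log\Big(1-\frac\lambda h\Big)\qquad(0<\lambda<h).\tag{7.1}$$

The posterior mean of $-\log p'_{ij}$ is $\sum_{l=N_{ij}+1}^{N_i+d-1}1/l\le n+d$. The first bound in Lemma 2.2 therefore gives $h\ge\ell/(2n+2d)$.

Put $\Lambda=\ell(n+1)$. If $h\ge2\Lambda$, take $\lambda=\Lambda$. Otherwise take the largest number $\lambda=2\Lambda(1-1/\ell)^j$, with $j$ an integer, that does not exceed $h(1-1/\ell)$. Then $1/\ell\le1-\lambda/h\le2/\ell$ and $2\le j<2+2\ell\log(2n+2d)$.

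In both cases the right side of (7.1) is at least $\ell-\log\ell-2$. Also, $\lambda$ belongs to a nonrandom set with at most $3\ell\log(2n+2d)$ elements. For each such $\lambda$, the variable $2\sum_iE_i(\lambda)$ is stochastically dominated by $\chi_{2d}^2$.

A union bound handles the upper endpoint. Replacing $r$ by $1-r$ handles the lower one. The last assertion follows from $\Pr(\chi^2_{2d}\ge2x)\le2^de^{-x/2}$. ∎

**Theorem 7.2.** Assume (A), and let $k\in\{1,2\}$. Let $\kappa(n)\ge2$ be nondecreasing, with $\kappa(n)\le n^{1/4}$ for large $n$. Consider the series
$$\sum_{n\ge1}\frac{(\log\kappa(n))^{k+(d-1)/2}}{n\,\kappa(n)}.\tag{7.2}$$

(i) If (7.2) converges, then under every control, almost surely on $\{N_T\to\infty\}$, we have $\phi(P)\in I^k_T(\kappa(N_T))$ for all large $T$.

(ii) If (7.2) diverges, then under the equalizing control, almost surely $N_T\to\infty$ and $\phi(P)\notin I^k_T(\kappa(N_T))$ for infinitely many $T$.

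*Proof.* Write $z(n)=z_k(\kappa(n))$. By (3.1) and Cauchy condensation, (7.2) converges if and only if
$$\sum_jz(n_j)^de^{-z(n_j)^2/2}<\infty,$$
where $n_j$ is any geometrically growing sequence.

(i) Here $z(n)\to\infty$ and $z(n)=O(\sqrt{\log n})$. By Lemma 3.2, a failure with large $N$ implies $D_T^2\ge(z(N)^2-1)s_T$.

If also $2^{-j-1}\le s_T\le2^{-j}$, then $N\ge n_j:=\lfloor2^{j-1}\min_i\sigma_i^2\rfloor$. By Lemma 5.1, the probability that $D_T^2\ge(z(n_j)^2-1)s_T$ somewhere in this range of $s_T$ is $O(z(n_j)^de^{-z(n_j)^2/2})$. Since $s_T\to0$ when $N_T\to\infty$, the Borel–Cantelli lemma proves (i).

(ii) The walks have bounded increments, so $N_{T(\lambda)}\ge\lambda/K\to\infty$. Put $n_j=\lceil8\sum_i\sigma_i^2\rceil16^j$ and $x_j=z(n_j)^2+3$. By Lemma 5.2, for infinitely many $j$ there is $\lambda\in[4^j,2\cdot4^j]$ with $\chi(\lambda)\ge x_j-1$.

At time $T=T(\lambda-K)$, (5.2) gives $s_T\ge\chi(\lambda)/\lambda^2$ and $D_T\ge(\lambda-K)s_T$. For large $j$ it follows that
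$$N\le\frac{2\sum_i\sigma_i^2}{s_T}\le n_j,\qquad
\frac{D_T^2}{s_T}\ge\Big(1-\frac K\lambda\Big)^2(x_j-1)\ge z(N)^2+1.$$
Thus $D_T/\sqrt{s_T}\ge z(N)+1/(2z(N)+1)$. The excess over $z(N)$ dominates the error in (3.2), so the lower endpoint lies above $\phi(P)$. ∎

For example, let $\kappa(n)=\log n\,(\log\log n)^a$ for large $n$. The range of posterior means eventually covers under every control with $N_T\to\infty$ exactly when $a>(d+5)/2$. Its half-width is $(1+o(1))\sqrt{2V_T\log\log N_T}$.

We next prescribe the order of the standard error and let the number of states grow. Define
$$\alpha_k(\kappa,\varepsilon)=\sup_{\text{controls}}\Pr\big(\exists T:\ \varepsilon\le V_T\le2\varepsilon,\ \phi(P)\notin I_T^k(\kappa)\big).$$

**Theorem 7.3.** For each positive $c\ne c_*$ there is a sequence $\delta_d\to0$ such that the following holds for $k=1,2$ and every $d$-state MDP satisfying (A).

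(i) If $c>c_*$, then $\limsup_{\varepsilon\to0}\alpha_k(e^{cd},\varepsilon)\le\delta_d$.

(ii) If $c<c_*$, then $\liminf_{\varepsilon\to0}\alpha_k(e^{cd},\varepsilon)\ge1-\delta_d$.

*Proof.* Choose $c'$ strictly between $c$ and $c_*$. Put $z=z_k(e^{cd})$, so that $z^2\sim2cd$. The condition $V_T\le2\varepsilon$ forces $N\to\infty$ as $\varepsilon\to0$. Hence Lemma 3.2 applies at all these times with probability tending to one, uniformly over controls.

(i) A failure then implies $\varepsilon/2\le s_T\le4\varepsilon$ and $|D_T|\ge(z-1)\sqrt{s_T}$. For large $d$ we have $(z-1)^2\ge2c'd$. Apply Lemma 5.3(i) with $c'$.

(ii) Take the inspection times of Lemma 5.3(ii) for $c'$, and put $\lambda^2=2d\mu/(3\varepsilon)$. Sample the rows one after another. For each inspection time $t$, inspect row $i$ at sample size $n=\lceil\sigma_i^2\lambda^2t\rceil$. Stop that row when $W_{i,n}/\lambda\ge\frac12+\rho\sqrt t$, or at its last inspection.

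At the final time, the central limit theorem gives, as $\varepsilon\to0$,
$$(\lambda D^\circ_T,\ \lambda^2V_T)\ \Rightarrow\ \Big(\sum_i\frac{B_i(\gamma_i)}{\gamma_i},\ \sum_i\frac1{\gamma_i}\Big).$$
By (5.4), with limiting probability at least $1-\delta_d$ we have $\varepsilon<V_T<2\varepsilon$ and $D_T^\circ>\sqrt{2c'd\,V_T}$. For large $d$ the last quantity exceeds $(z+1)\sqrt{V_T}$. Lemma 3.2 then gives a failure. ∎

The critical radius is therefore $\sqrt{2c_*d}=\sqrt{1.178\ldots d}$ standard errors, to first order in $d$. It exceeds the radius, asymptotic to $\sqrt d$, of a fixed-sample confidence ellipsoid for $d$ means. The last theorem shows that no other prior and no bias correction based on the counts can remove this cost.

**Theorem 7.4.** Assume (A), and let $0<c<c_*$. For each $\varepsilon$, let $J_T^\varepsilon$ be an interval depending only on the counts $(N_{ij}(T))$. Suppose that, for every transition law in a fixed neighbourhood of $Q$ and every control, the probability of missing the true value at some $T$ with $\varepsilon\le V_T\le2\varepsilon$ is at most $\alpha$. Here $V_T$ is computed at $Q$.

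Then, for all small $\varepsilon$, there are a law in that neighbourhood and a control under which, with probability at least $1-2\alpha-\delta_d$, some $T$ satisfies
$$\varepsilon\le V_T\le2\varepsilon,\qquad\operatorname{length}(J^\varepsilon_T)\ge2\sqrt{2cd\,V_T}.$$
The sequence $\delta_d\to0$ depends only on $c$.

*Proof.* Use the inspection times and $\lambda$ from the proof of Theorem 7.3(ii). Let $h$ be uniform on the ball of radius $R$ among $d\times d$ matrices with zero row sums. Replace $P$ by $P^h=P+h/\lambda$, leaving the other rows of $Q$ unchanged.

For each sign $\pm$, use the control of that proof with the increments of $W_i$ replaced by
$$\pm\sigma_i^{-2}\Big(g_i(Y_{i,n})-\sum_jp^h_{ij}g_i(j)\Big).$$
The final counts are equivalent to the pair $(\gamma,\hat h)$. Here $\gamma$ lists the inspections at which the rows stopped, and $\hat h_{ij}=\lambda(N_{ij}/N_i-p_{ij})$.

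For fixed $h$, the central limit theorem and Gaussian symmetry give $(\gamma,\hat h)\Rightarrow(\gamma,h\pm e)$. The limiting law of $(\gamma,e)$ depends on neither $h$ nor the sign. Writing $g\cdot e=\sum g_i(j)e_{ij}$, we have $g\cdot e=\sum_iB_i(\gamma_i)/\gamma_i$.

This convergence holds in total variation once each lattice mass is spread uniformly over its cell. Indeed, in each row the mass of a final count vector is a product of two factors. The first is a multinomial probability, which obeys the local limit theorem. The second is the conditional probability of stopping at that inspection, which converges by the central limit theorem for sampling without replacement. Scheffé's lemma now applies.

The cells depend on neither $h$ nor the sign. Average over $h$, and choose $R$ so large that $(\gamma,h+e)$ and $(\gamma,h-e)$ are within $1/d$ in total variation. The two averaged laws of the counts are then within $1/d+o(1)$.

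Put $\hat\phi=\phi(P)+g\cdot\hat h/\lambda$, which is a function of the counts. By Lemma 2.1(i), $\phi(P^h)=\phi(P)+g\cdot h/\lambda+O(\lambda^{-2})$. Let $\delta'_d$ be the probability that (5.4) fails. Under the plus sign, (5.4) and the coverage assumption give
$$\varepsilon\le V_T\le2\varepsilon,\qquad\inf J_T^\varepsilon\le\hat\phi-\sqrt{2cd\,V_T}$$
with probability at least $1-\alpha-\delta_d'-o(1)$. Under the minus sign, the same bound holds for the event $\sup J_T^\varepsilon\ge\hat\phi+\sqrt{2cd\,V_T}$.

Both events depend only on the counts. Under the plus sign they therefore hold together with averaged probability at least $1-2\alpha-2\delta_d'-1/d-o(1)$. Some $h$ attains at least this average, so we may take $\delta_d=2\delta_d'+2/d$. ∎

**Remark.** Theorems 7.2 and 7.3 remain true if the margin $b_T$ is added, since it is absorbed by the error in (3.2). The policy $f$ is fixed before the data are seen. The extremal controls are tuned to the true transition law, so the lower bounds concern guarantees required to hold under every control. The finite-sample bound is proved only for posterior medians.
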